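# The Range Penalty of Directional Adaptivity in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained online convex optimization with regret bounds that measure the variance of the gradients only along the comparator $w$. Such bounds contain an additive *range term*, which is what remains when this variance vanishes. For the Matrix-FreeGrad algorithm of Mhammedi and Koolen, it is of order $h\|w\|\,d\ln T$, where $h$ bounds the gradient norms, and it diverges as the constant multiplying the variance approaches one.

We show that the optimal range term is $h\|w\|(\sqrt d+\ln(\|w\|/\epsilon))$, where $\epsilon h$ is the regret allowed at the origin. Our algorithm attains it up to a factor arbitrarily close to one and an additive $O(h\|w\|\ln\ln T)$, with constant exactly one on the variance. Lower bounds show that these leading constants cannot be improved. We also give a scale-free version. As applications, we obtain a self-normalized inequality for bounded martingales in terms of their observed variation, and a sharper form of the MetaGrad bound.

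## 1 Introduction

In online convex optimization, a learner picks $\hat w_t\in\mathbb R^d$ in each round $t$, and then observes a sub-gradient $g_t$ of a convex loss at that point. Its regret against a comparator $w$ is at most
$$R_T(w):=\sum_{t=1}^T\langle g_t,\hat w_t-w\rangle .$$
Parameter-free algorithms control $R_T(w)$ for all $w$ at once, given a bound $h\ge\|g_t\|$ or a sequence of hints replacing it.

Mhammedi and Koolen (2020) gave two such algorithms. With $V_T:=\sum_t g_tg_t^\top$, the regret of FreeGrad depends on $\|w\|^2\operatorname{tr}V_T$, and that of Matrix-FreeGrad on the *directional variance* $w^\top V_Tw$. For any $\gamma>1$, the second bound has the form
$$h+\sqrt{\gamma\,w^\top(V_T+h^2I)w\,(D+2\ell)}+c_\gamma\,h\|w\|\,(D+\ell),\qquad D=\ln\det(I+V_T/h^2).\tag{1}$$
Here $\ell$ is logarithmic in the size of the comparator, and $c_\gamma\to\infty$ as $\gamma\downarrow1$. The authors note that their method excludes $\gamma=1$, and that neither of their two bounds implies the other.

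We call the last term of (1) the *range term*. It is usually regarded as lower-order. However, $\operatorname{tr}V_T\le Th^2$, so a typical direction has variance $O(Th^2/d)$, and the range term dominates until $T$ is of order $d^2$. It also limits the bound for precisely those comparators that should gain most from directional adaptivity. This raises a question: *how much regret is unavoidable against a comparator whose directional variance vanishes?*

**Contributions.** The answer is $h\|w\|(\sqrt d+\ell)$, and paying it once removes the need for $\gamma>1$. For any $\eta\in(0,1]$, we give an algorithm with regret at most
$$\epsilon h+\sqrt{w^\top(V_T+\lambda I)w\,\big(\ln\det(I+V_T/\lambda)+2\ell\big)}+h\|w\|\Big((1+\eta)^2(\sqrt d+\ell)+\frac3\eta\Big),$$
where $\ell$ now includes an additive $O(\ln\ln T)$. The bound holds simultaneously for $\lambda$ on a geometric grid that extends far below $h^2$, and $d$ can be replaced by an effective dimension. It covers the rates of both FreeGrad and Matrix-FreeGrad.

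Conversely, every algorithm with regret $\epsilon h$ at the origin suffers at least $h\|w\|(\sqrt d+\ln(\|w\|/\epsilon)-8)$ against comparators of arbitrarily small directional variance. We also show that $\gamma<1$ is impossible. We do not know whether the $\ln\ln T$ in our range term is necessary.

**Related Work.** The directional bounds of Cutkosky and Orabona (2018) and Chen, Luo and Wei (2021) have range terms linear in the dimension or rank. So does the bound of MetaGrad (van Erven and Koolen, 2016). Cutkosky (2020) obtains $\tilde O\big(\sqrt{\operatorname{rank}(V_T)\,w^\top(V_T+h^2I)w}\big)$. This has the right power of $d$ at zero variance, but multiplied by logarithms in $T$ and $\|w\|$.

Our square-root term is the Gaussian-mixture boundary of de la Peña, Klass and Lai (2009) and Abbasi-Yadkori, Pál and Szepesvári (2011). It is valid with the observed variation $V_T$ when the increments are conditionally symmetric. For bounded increments, Faury et al. (2020), Akhavan et al. (2025) and Janz (2026) give Bernstein and Bennett versions based on the predictable variation, which a learner does not see. Whitehouse, Wu and Ramdas (2023) and Chugg and Ramdas (2025) give empirical versions, in which the dimension or log-determinant also multiplies the range.

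We start from the potential of Matrix-FreeGrad and its reduction of one round to two scalars. Tempering a full-matrix potential appears in Kotłowski (2017), where the features are revealed in advance. Traces of inverse powers have been used to avoid logarithms in elliptical potential arguments (Carpentier, Vernade and Abbasi-Yadkori, 2020), and recently in inverse linear optimization (arXiv:2612.23967).

**Outline.** Section 2 fixes notation and locates the source of the range term in (1). Section 3 presents the algorithms, Section 4 the lower bounds, and Section 5 two applications. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Setting and Notation

Predictions and comparators lie in a closed convex cone $\mathcal C\subseteq\mathbb R^d$. The main case is $\mathcal C=\mathbb R^d$; other cones are needed only in Section 5. Algorithms are deterministic, $\|\cdot\|$ is the Euclidean norm, and $\ln_+:=\max(0,\ln)$. We write $G_t:=\sum_{s\le t}g_s$ and $V_t:=\sum_{s\le t}g_sg_s^\top$. For $V\succeq0$ and $\lambda>0$, let
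$$\|w\|_\lambda^2:=w^\top(V+\lambda I)w,\qquad D_\lambda:=\ln\det(I+V/\lambda),\qquad d_\lambda:=\operatorname{tr}\big(V(V+\lambda I)^{-1}\big).$$
In bounds at time $T$, these are evaluated at $V=V_T$. All three are non-decreasing in $V$. The effective dimension $d_\lambda$ is non-increasing in $\lambda$, and
$$d_\lambda\le\operatorname{rank}V,\qquad d_\lambda\le D_\lambda\le\operatorname{tr}V/\lambda.\tag{2}$$

### 2.2 The Range Term of Matrix-FreeGrad

Let $h=1$. By Lagrange duality, the potential of Matrix-FreeGrad can be written as
$$\exp\Big(\max_{\|u\|\le\rho(\gamma)}\Big\{-\langle u,G\rangle-\frac\gamma2u^\top(V+I)u\Big\}-\frac12\ln\det(I+V)\Big)\tag{3}$$
for a certain $\rho(\gamma)<1$. The algorithm outputs the maximizer $u$ multiplied by (3). It really does incur the range term in (1).

**Proposition 1.** *Let $d\ge2$, and let $n\ge1$ satisfy $\Delta:=(d-1)\ln(1+2n)\le2n$. There is a sequence of $T=(2d-1)n$ gradients on which, for all $\gamma>1$ and $w=Ue_d$ with $U>0$, Matrix-FreeGrad has*
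$$R_T(w)\ge U\Delta/2-1,\qquad\text{although}\qquad w^\top V_Tw=U^2\Delta^2/(4n).$$

**Proof.** For each $i<d$, present the pair $e_i,-e_i$ a total of $n$ times. The output is zero when $G=0$, and it always has non-positive inner product with $G$. So the learner gains nothing in these rounds, after which $G=0$ and $\ln\det(I+V)=\Delta$.

Next present $-\frac{\Delta}{2n}e_d$ for $n$ rounds. The output has norm at most $e^{\|G\|-\Delta/2}$, so the learner gains at most $\int_0^{\Delta/2}e^{s-\Delta/2}\,ds\le1$. The comparator gains $U\Delta/2$. ∎

### 2.3 Outlook

Suppose that (3) is at most $e^\ell$. Substituting $u=aw$ for a unit vector $w$ gives
$$-\langle w,G\rangle\le\frac{a\gamma}2\,w^\top(V+I)w+\frac{D+2\ell}{2a}.$$
Small variance calls for a large $a$, but (3) forces $a<1$. The reason is that $u$ is also the fraction of the potential that the learner bets.

We will separate these two roles by raising the potential to a power $\theta<1$. The learner then bets only $\theta u$, so $u$ may be long. This divides $\ell$ by $\theta$ and leaves the log-determinant untouched.

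## 3 Directional Algorithms with an Optimal Range Term

Fix $\epsilon>0$ and $\eta\in(0,1]$, and define
$$q:=1+\eta,\qquad \xi_T:=6\ln\big(6\log_2(2T)/\eta\big).$$

### 3.1 TemperGrad: Removing the Factor on the Variance

In this subsection a bound $h\ge\|g_t\|$ is known. We describe the algorithm for $h=1$; in general it is run on $(g_t/h)$.

Given parameters $\rho,\sigma,\lambda>0$, put
$$b:=\eta\rho,\qquad\mu:=\lambda+\sigma+\frac2b,\qquad\theta:=\frac1{1+b+\rho},\qquad\kappa:=\frac{1+b}{b\mu-1}.\tag{4}$$
Our potential is
$$\Psi(G,V):=\exp\Big(\theta\Big[Q(G,V)-\frac12P(V)\Big]\Big),\tag{5}$$
where
$$Q(G,V):=\max_{u\in\mathcal C,\ \|u\|\le\rho}\Big\{-\langle u,G\rangle-\frac12u^\top(V+\mu I)u\Big\},\qquad P(V):=D_\mu+\kappa\,d_\mu .$$
We denote the unique maximizer by $u(G,V)$.

Compared with (3), the variance has no factor $\gamma$ and the radius $\rho$ is unrestricted. The new term $\kappa d_\mu$ pays for gradients that arrive in poorly explored directions. Unlike the log-determinant, it stays bounded as $T$ grows. The following lemma, proved in Appendix A, shows that $\Psi$ can be controlled.

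**Lemma 2.** *For all $\rho,\sigma,\lambda>0$, $G\in\mathbb R^d$, $V\succeq0$ and $\|g\|\le1$,*
$$\Psi(G+g,V+gg^\top)\le\Psi(G,V)\,\big(1-\theta\langle u(G,V),g\rangle\big).$$

We tune the parameters by mixing. For $\iota=(i,j,k)\in\mathbb Z^3$, a subscript $\iota$ indicates the choice $(\rho,\sigma,\lambda)=(q^i,q^j,q^k)$. Let
$$p_i:=\frac1{2(|i|+1)(|i|+2)},\qquad\pi_\iota:=p_ip_jp_k,\qquad\Phi_t:=\sum_\iota\pi_\iota\Psi_\iota(G_t,V_t).$$

**Definition 3 (TemperGrad).** In round $t$, output
$$\hat w_t:=\epsilon\sum_\iota\pi_\iota\,\theta_\iota\,\Psi_\iota(G_{t-1},V_{t-1})\,u_\iota(G_{t-1},V_{t-1})\in\mathcal C.$$

Both series converge, since $\|\theta u\|\le1$ and $\Psi\le e^{\|G\|}$. We have $\Phi_0=\sum_\iota\pi_\iota\le1$, and Lemma 2 gives
$$\langle g_t,\hat w_t\rangle\le\epsilon(\Phi_{t-1}-\Phi_t).\tag{6}$$
The next lemma describes what a small value of $\Phi_T$ says about $G_T$.

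**Lemma 4.** *Let $\|g_t\|\le1$ for $t\le T$, and let $\ell\ge\xi_T+\ln_+\Phi_T$. For all $w\in\mathcal C$ and all $\lambda\in q^{\mathbb Z}$ with $\lambda\ge T^{-2}$,*
$$-\langle w,G_T\rangle\le\|w\|_\lambda\sqrt{D_\lambda+2\ell}+\|w\|\Big(q^2\big(\sqrt{d_\lambda}+\ell\big)+\frac3\eta\Big).\tag{7}$$
*The inequality remains true if $\sqrt{d_\lambda}$ is deleted and $\|w\|_\lambda$ is replaced by $\|w\|_{\lambda+1}$.*

Combining (6) and (7) yields our main result. Lemma 4 and the theorem are proved in Appendix B.

**Theorem 5.** *Let $\|g_t\|\le h$ for all $t$. For all $T\ge1$, $w\in\mathcal C$ and $\lambda\in h^2q^{\mathbb Z}$ with $\lambda\ge h^2/T^2$, TemperGrad guarantees*
$$R_T(w)\le\epsilon h+\|w\|_\lambda\sqrt{D_\lambda+2\ell}+h\|w\|\Big(q^2\big(\sqrt{d_\lambda}+\ell\big)+\frac3\eta\Big),$$
*where*
$$\ell:=\ln\Big(1+\frac{\|w\|_\lambda+5h\|w\|}{\epsilon h}\Big)+\xi_T .$$
*With the same $\ell$, the bound remains true if $\sqrt{d_\lambda}$ is deleted and the leading $\|w\|_\lambda$ is replaced by $\|w\|_{\lambda+h^2}$.*

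Three choices of $\lambda$ are instructive. We take $\eta=1$.

- With $\lambda=h^2$, the second form gives $\epsilon h+\sqrt{w^\top(V_T+2h^2I)w\,(D+2\ell)}+O(h\|w\|\ell)$. Compared with (1), the factor on $V_T$ is one and the range term is free of $D$.
- With $\lambda\approx h^2+\operatorname{tr}V_T$, (2) gives $\epsilon h+O\big(\|w\|\sqrt{\ell\operatorname{tr}V_T}+h\|w\|\ell\big)$, which is the rate of FreeGrad.
- With $\lambda\approx h^2/T$, a comparator with $w^\top V_Tw\le h^2\|w\|^2/\ln T$ has regret $\epsilon h+O\big(h\|w\|(\sqrt d+\ell)\big)$. On the sequence of Proposition 1, for large $n$ and fixed $U$, this replaces $d\ln T$ by $\sqrt d+\ln\ln T$.

**Computation.** At time $T$, the proof uses only indices of size $O(\eta^{-1}\ln T)$. Given an upper bound on the horizon, the remaining terms can be dropped. A round then takes one eigendecomposition of $V_{t-1}$, as for Matrix-FreeGrad, and, when $\mathcal C=\mathbb R^d$, polylogarithmically many one-dimensional searches.

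### 3.2 TemperRange: A Scale-Free Version

Now suppose that the learner only receives non-decreasing hints $h_t\ge\|g_t\|$ before predicting, with $h_1>0$. We want a bound free of the range ratio $h_T/h_1$. The restart wrapper of Mhammedi and Koolen achieves this, but loses a factor $\sqrt2$ in the leading term. We instead start copies early and add their outputs, combining guarantees as in Cutkosky (2019).

**Definition 6 (TemperRange).** For $j\ge0$, let $H_j:=q^jh_1$ and $t_j:=\min\{t:th_t\ge H_j\}$. Copy $j$ of TemperGrad uses the gradient bound $H_j$ and the parameter $\epsilon_j:=\eta\epsilon/(4t_j^2)$. It runs in those rounds where $h_t\le H_j\le th_t$. The output is the sum of the outputs of the running copies.

At most $1+\log_qt$ copies run in round $t$. Multiplying all gradients and hints by a positive constant leaves the outputs unchanged.

**Theorem 7.** *For all $T\ge1$, $w\in\mathcal C$ and $\lambda\in h_1^2q^{\mathbb Z}$ with $\lambda\ge4h_T^2/T^2$, TemperRange guarantees*
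$$R_T(w)\le\epsilon h_T+\|w\|_\lambda\sqrt{D_\lambda+2\ell}+h_T\|w\|\Big(q^3\big(\sqrt{d_\lambda}+\ell\big)+\frac8\eta\Big),$$
*where $\ell:=\ln\big(1+26T^3\|w\|/(\eta\epsilon)\big)+\xi_T$.*

The first hint affects only the offset of the grid. The proof is in Appendix B.

## 4 Lower Bounds

In this section $\mathcal C=\mathbb R^d$ and $h=1$. We begin with a martingale that travels a distance of about $\sqrt d$ along a direction in which it shows almost no variation. It drifts in tiny steps, compensated by rare jumps. Each jump spoils one dimension, and the comparator is chosen in the last dimension left. The details are in Appendix C.

**Lemma 8.** *Let $d\ge1$, $m\ge0$ and $N\ge10$ be integers, and let $T=4N(d+m)$. There is a finitely supported martingale difference sequence $g_1,\dots,g_T$ in the unit ball such that, with probability at least $e^{-m-3}$, some unit vector $v$ satisfies*
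$$\langle v,G_T\rangle\ge\sqrt d+m-3\qquad\text{and}\qquad v^\top V_Tv\le4(d+m)/N.$$

**Theorem 9.** *Let $U\ge e^3\epsilon$, $m:=\lfloor\ln(U/\epsilon)\rfloor-3$, $N\ge10$ and $T=4N(d+m)$. For every algorithm that guarantees $R_T(0)\le\epsilon$, there are gradients in the unit ball and a comparator with $\|w\|=U$ such that*
$$w^\top V_Tw\le\frac{4(d+m)}NU^2\qquad\text{and}\qquad R_T(w)\ge U\Big(\sqrt d+\ln\frac U\epsilon-8\Big).$$

**Proof.** Run the algorithm on the sequence of Lemma 8. The variable $\epsilon-R_T(0)$ is non-negative and has mean $\epsilon$. Hence it is at most $\epsilon e^{m+3}\le U$ for some outcome in the event of the lemma. For this outcome and $w=-Uv$,
$$R_T(w)=R_T(0)+U\langle v,G_T\rangle\ge U(\sqrt d+m-4).$$
Finally, $m\ge\ln(U/\epsilon)-4$. ∎

To compare with Theorem 5, take $N=10(d+m)^3$ and $\lambda\approx1/T$. Since $D_\lambda=O(d\ln T)$, the square-root term is then $O_\eta(U)$, and the upper bound becomes
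$$q^2U\big(\sqrt d+\ln(U/\epsilon)\big)+O_\eta(U\ln\ln T).$$
Its ratio to the lower bound tends to $q^2$ as $d+m\to\infty$. So the coefficients of $\sqrt d$ and $\ell$ are optimal jointly, up to this arbitrarily small loss.

In Lemma 8, the line containing $g_t$ is determined by the past. Theorem 9 therefore also applies to the linearized regret for linear models, where the learner sees this line before predicting.

We turn to the square-root term. The factor 2 on $\ell$ is already optimal in one dimension (Zhang, Cutkosky and Paschalidis, 2022). That a term of order $d\ln T$ is needed is known from Lattimore (2023); see also Chen et al. (2026). An adaptation of the orthogonal adversary of Abernethy et al. (2008) gives the constant.

**Theorem 10.** *Let $d\ge2$, $T\ge1$ and $\mu>0$. For every algorithm, there are unit gradients and a unit comparator $w$ such that*
$$R_T(w)\ge\sqrt{(w^\top V_Tw+\mu)\,(d-1)\ln\Big(1+\frac T{(d-1)(\mu+1)}\Big)}.$$

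**Proof.** Let $A_t:=V_t+\mu I$. In round $t$, consider the plane spanned by eigenvectors for the two smallest eigenvalues of $V_{t-1}$. Choose a unit vector $g_t$ in this plane, orthogonal to $A_{t-1}^{-1}G_{t-1}$, with its sign such that $\langle g_t,\hat w_t\rangle\ge0$.

Both eigenvalues are at most $(t-1)/(d-1)$, so $z_t:=g_t^\top A_{t-1}^{-1}g_t\ge\big(\mu+\frac{t-1}{d-1}\big)^{-1}$. By the Sherman–Morrison formula,
$$G_T^\top A_T^{-1}G_T=\sum_{t=1}^T\frac{z_t}{1+z_t}\ge\int_0^T\frac{ds}{\mu+1+s/(d-1)}.$$
Evaluate the integral and take $w$ in the direction of $-A_T^{-1}G_T$. ∎

Consequently, there are no constants $\gamma\in(0,1)$ and $C$ for which
$$\sqrt{(\gamma\,w^\top V_Tw+C)\big(\ln\det(I+V_T)+C\ln T\big)}+T^{o(1)}$$
is achievable for all unit $w$ in every dimension. To see this, choose $d$ and $\alpha>0$ with $(d-1)(1-\alpha)>\gamma(d+C)$, set $\mu=T^\alpha$, and let $T\to\infty$.

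## 5 Applications to Concentration and to Bounded Domains

**An Empirical Self-Normalized Inequality.** For conditionally symmetric increments, the Gaussian mixture confines $G_T$ to an ellipsoid built from the observed variation. We show that for bounded increments it is enough to enlarge that ellipsoid by a Euclidean ball.

**Theorem 11.** *Let $(g_t)$ be a martingale difference sequence in $\mathbb R^d$ with $\|g_t\|\le h$. Let $\delta\in(0,1)$ and $\ell_T:=\ln(1/\delta)+\xi_T$. With probability at least $1-\delta$, for all $T\ge1$ and all $\lambda\in h^2q^{\mathbb Z}$ with $\lambda\ge h^2/T^2$, the sum $G_T$ lies within Euclidean distance*
$$h\Big(q^2\big(\sqrt{d_\lambda}+\ell_T\big)+\frac3\eta\Big)$$
*of the ellipsoid $\{x:\ x^\top(V_T+\lambda I)^{-1}x\le D_\lambda+2\ell_T\}$.*

**Proof.** Take $h=1$ and $\mathcal C=\mathbb R^d$. By (6), $(\Phi_t)$ is a non-negative supermartingale with $\Phi_0\le1$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. Now apply Lemma 4. The right-hand side of (7) is the support function of the sum of the ellipsoid and the ball. ∎

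For $\delta\le e^{-4}$, no radius below $h(\sqrt d+\ln(1/\delta)-9)$ would do. This follows from Lemma 8 with $m=\lfloor\ln(1/\delta)\rfloor-4$, $\lambda\approx1/T$ and $N\to\infty$.

**Bounded Domains.** Let $\mathcal K$ be a non-empty closed convex subset of the ball of radius $B$, and let $\|g_t\|\le h$. With $V^w_T:=\sum_t\langle g_t,\hat w_t-w\rangle^2$, MetaGrad guarantees
$$R_T(w)=O\Big(\sqrt{V_T^w\,d\ln T}+hB\,d\ln T\Big).$$
We improve this by conic lifting (Abernethy, Bartlett and Hazan, 2011). This device has recently been used to remove learning rates by Grand-Clément, Kwon and Orabona (2026) and in arXiv:2612.49342.

Run TemperGrad with $\eta=1$ and gradient bound $\sqrt2h$ on the cone $\mathcal C=\{s(w,B):s\ge0,\ w\in\mathcal K\}\subset\mathbb R^{d+1}$. Write its output as $s_t(\hat w_t,B)$, with $\hat w_t\in\mathcal K$ arbitrary if $s_t=0$. Play $\hat w_t$, and feed back $\tilde g_t:=(g_t,-\langle g_t,\hat w_t\rangle/B)$.

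**Theorem 12.** *For all $T\ge1$, $w\in\mathcal K$ and $\lambda\in2^{\mathbb Z}$ with $\lambda\ge T^{-2}$,*
$$R_T(w)\le\sqrt{(V_T^w+4\lambda h^2B^2)(\tilde D+2\xi_T)}+8hB\big(\sqrt{d+1}+\xi_T+1\big),$$
*where $\tilde D:=d\ln\big(1+\frac T{d\lambda}\big)+\ln\big(1+\frac{V_T^w}{2\lambda h^2B^2}\big)$.*

**Proof.** Each $\tilde g_t$ has norm at most $\sqrt2h$ and is orthogonal to the lifted output. So $\Phi_T\le1$ by (6). The vector $\tilde w:=(w,B)$ satisfies $-\langle\tilde w,\tilde g_t\rangle=\langle g_t,\hat w_t-w\rangle$ and $B\le\|\tilde w\|\le\sqrt2B$.

Apply Lemma 4 to $\tilde w$ and $(\tilde g_t/(\sqrt2h))$ with $\ell=\xi_T$. The variation matrix of these gradients has trace at most $T$, and its smallest eigenvalue is at most $V_T^w/(2h^2B^2)$. Its log-determinant term is therefore at most $\tilde D$. ∎

Taking $\lambda\approx1/\ln T$ replaces the additive $hBd\ln T$ of MetaGrad by $hB(\sqrt d+\ln\ln T)$.

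The constant one on the variance also has a consequence for curved losses. Suppose that, for an unknown $\beta>0$,
$$f_t(w)\ge f_t(\hat w_t)+\langle g_t,w-\hat w_t\rangle+\tfrac\beta2\langle g_t,w-\hat w_t\rangle^2 .$$
The true regret is then at most $R_T(w)-\beta V_T^w/2$. Take $\lambda=1$, and use $\sqrt{xy}\le\beta'x/2+y/(2\beta')$ with $\beta'=\beta(1-1/\ln T)$. The leftover term $-\beta V_T^w/(2\ln T)$ absorbs the second logarithm in $\tilde D$ at a cost of $O(\ln\ln T)$. For fixed $d,\beta,h,B$, the regret is thus at most
$$\frac d{2\beta}\ln T+O(\ln\ln T).$$
This has the same leading constant as the bound for Online Newton Step tuned with knowledge of $\beta$ (Hazan, Agarwal and Kale, 2007).

## Appendix A. Proof of Lemma 2

The case $g=0$ is trivial, so assume $g\ne0$. Let
$$A:=V+\mu I,\qquad u_\star:=u(G,V),\qquad r:=-\langle u_\star,g\rangle,\qquad z:=g^\top A^{-1}g.$$
Then $|r|\le\rho$ and $0<z\le1/\mu<b$. Let $\Delta Q$ and $\Delta P$ be the changes in $Q$ and $P$ when $(G,V)$ becomes $(G+g,V+gg^\top)$.

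**The change in $Q$.** Let $F$ be the objective defining $Q(G,V)$. By first-order optimality over the convex feasible set, every feasible $u$ satisfies
$$F(u)\le F(u_\star)-\tfrac12(u-u_\star)^\top A(u-u_\star).$$
The new objective is $F(u)+y-y^2/2$, where $y:=-\langle u,g\rangle$. By Cauchy–Schwarz, $(y-r)^2\le z\,(u-u_\star)^\top A(u-u_\star)$. Therefore
$$\Delta Q\le\max_{y\in\mathbb R}\Big\{y-\frac{y^2}2-\frac{(y-r)^2}{2z}\Big\}=\frac12-\frac{(1-r)^2}{2(1+z)}=r+\frac z2-\frac{(r+z)^2}{2(1+z)}.$$
Since $r=(r+z)-z$ and $1+b=(1+z)+(b-z)$, Cauchy–Schwarz also gives
$$\frac{r^2}{1+b}\le\frac{(r+z)^2}{1+z}+\frac{z^2}{b-z}.$$
Hence
$$\Delta Q\le r-\frac{r^2}{2(1+b)}+\frac12\Big(z+\frac{z^2}{b-z}\Big).\tag{8}$$

**The change in $P$.** By the matrix determinant lemma, $D_\mu$ increases by $\ln(1+z)\ge z/(1+z)$. We have $d_\mu=d-\mu\operatorname{tr}A^{-1}$, so by Sherman–Morrison $d_\mu$ increases by
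$$\frac{\mu\|A^{-1}g\|^2}{1+z}\ge\frac{\mu z^2}{1+z}.$$
Here we used $z\le\|g\|\,\|A^{-1}g\|\le\|A^{-1}g\|$. Moreover, $\kappa\mu=\frac{1+b}{b-1/\mu}\ge\frac{1+b}{b-z}$. Thus
$$\Delta P\ge\frac z{1+z}+\frac{1+b}{b-z}\cdot\frac{z^2}{1+z}=z+\frac{z^2}{b-z}.\tag{9}$$

**Combining the two.** For $c\in[0,1)$ and $x\ge-c$,
$$x-\ln(1+x)=\int_0^x\frac{s\,ds}{1+s}\le\frac{x^2}{2(1-c)}.$$
Apply this with $x=\theta r$ and $c=\theta\rho$, for which $1-c=\theta(1+b)$. Together with (8) and (9), it gives
$$\theta\Big(\Delta Q-\frac12\Delta P\Big)\le\theta r-\frac{\theta r^2}{2(1+b)}\le\ln(1+\theta r).$$
Exponentiating proves the lemma. ∎

## Appendix B. Remaining Proofs for Section 3

### B.1 Proof of Lemma 4

**Bounding the penalty.** We first show that the parameters (4) satisfy
$$P(V)\le D_\lambda+(1/\sigma-1)_+\,d_\lambda.\tag{10}$$
Let $s:=\mu-\lambda=\sigma+2/b$. The derivative of $x\mapsto D_x$ is $-d_x/x$, and $d_x/x$ is non-increasing. So $D_\mu\le D_\lambda-s\,d_\mu/\mu$. Also,
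$$\kappa\mu=\frac{1+b}{b-1/\mu}\le\frac{1+b}{b-1/s}=s\,\frac{1+b}{1+b\sigma}\le s\max(1,1/\sigma).$$
Adding these gives $P\le D_\lambda+\frac s\mu(1/\sigma-1)_+d_\mu$. Since $s\le\mu$ and $d_\mu\le d_\lambda$, this proves (10).

**One component.** By homogeneity, assume $\|w\|=1$. Suppose that the component with parameters $(\rho,\sigma,\lambda)$ satisfies $\Psi(G_T,V_T)\le e^\ell$. Then $Q\le P/2+(1+q\rho)\ell$. Substitute $u=aw$ in $Q$, for some $0<a\le\rho$, and use (10):
$$-\langle w,G_T\rangle\le\Big[\frac a2\|w\|_\lambda^2+\frac{D_\lambda+2\ell}{2a}\Big]+\Big[\frac{a\sigma}2+\frac{(1/\sigma-1)_+d_\lambda}{2a}\Big]+\frac a{\eta\rho}+\frac{q\rho\ell}a.\tag{11}$$

**The available components.** Let $J:=\lceil\log_q(2T^3)\rceil$. Since $\ln q\ge\eta\ln2$, we have $J+2\le4\log_2(2T)/\eta$. For $|i|\le J$, it follows that
$$1/p_i\le2(J+2)^2\le\big(6\log_2(2T)/\eta\big)^2.$$
So every $\iota\in[-J,J]^3$ satisfies $\Psi_\iota\le\Phi_T/\pi_\iota\le\Phi_Te^{\xi_T}\le e^\ell$. Hence (11) applies whenever each parameter is obtained by rounding a number in $\mathcal I:=[1/(2T^3),2T^3]$ up to a power of $q$.

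**Tuning.** Note that $\ell\ge1$. If $\ell>T$ or $\lambda>T^2$, both claims follow from $\|G_T\|\le T$. Otherwise $\lambda\in\mathcal I$, and (2) gives
$$\|w\|_\lambda^2\in[T^{-2},2T^2],\qquad D_\lambda+2\ell\in[2,3T^3],\qquad\bar d:=\max(1,d_\lambda)\in[1,T].$$
Therefore $a:=\sqrt{D_\lambda+2\ell}/\|w\|_\lambda$ and $\sqrt{\bar d}/a$ both lie in $\mathcal I$. Round them up to obtain $\rho$ and $\sigma$, respectively.

The first bracket in (11) then equals $\|w\|_\lambda\sqrt{D_\lambda+2\ell}$. The second is at most $\frac{q+1}2\sqrt{\bar d}\le q\sqrt{d_\lambda}+\frac32$. The last two terms sum to at most $1/\eta+q^2\ell$. This proves (7).

For the second claim, take $\sigma=1$ and $a:=\sqrt{D_\lambda+2\ell}/\|w\|_{\lambda+1}\in\mathcal I$, and again round $a$ up to obtain $\rho$. The two brackets now sum to $\|w\|_{\lambda+1}\sqrt{D_\lambda+2\ell}$. ∎

### B.2 Proof of Theorem 5

By scaling, take $h=1$. For $y\ge0$, let $\Gamma(y)$ be the right-hand side of either form of (7), evaluated at $\ell=\xi_T+y$. This function is non-decreasing, with slope at most $S:=\|w\|_\lambda+5\|w\|$. Put $y:=\ln_+\Phi_T$ and $y_0:=\ln(1+S/\epsilon)$. Summing (6) and applying Lemma 4 gives
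$$R_T(w)\le\epsilon-\epsilon\Phi_T+\Gamma(y).$$
If $y\le y_0$, this is at most $\epsilon+\Gamma(y_0)$. If $y>y_0$, then
$$\epsilon\Phi_T=\epsilon e^y\ge Se^{y-y_0}\ge S(y-y_0)\ge\Gamma(y)-\Gamma(y_0),$$
and the same bound follows. ∎

### B.3 Proof of Theorem 7

Both $h_t$ and $th_t$ are non-decreasing. So copy $j$ runs on an interval of rounds, which starts at $t_j$ if it is non-empty. By (6), its total loss is at most $\epsilon_jH_j$.

If $t_j\le T$, then $t_j\ge\max(1,H_j/h_T)$. Summing two geometric series gives
$$\sum_{j:\,t_j\le T}\epsilon_jH_j\le\frac{\eta\epsilon}4\Big(\sum_{H_j\le h_T}H_j+\sum_{H_j>h_T}\frac{h_T^2}{H_j}\Big)\le\frac{\eta\epsilon}4\cdot\frac{2qh_T}\eta\le\epsilon h_T.\tag{12}$$
In particular, $R_T(w)\le\epsilon h_T+Th_T\|w\|$. This settles the case $\lambda>T^2h_T^2$, so assume $\lambda\le T^2h_T^2$. Then $\|w\|_\lambda\le\sqrt2\,Th_T\|w\|$.

Let $j$ be the smallest index with $H_j\ge h_T$, so that $H_j\le qh_T$. By the definition of $t_j$, the gradients before round $t_j$ have total norm at most $H_j$. The comparator gains at most $H_j\|w\|$ on them. If $t_j>T$, this and (12) finish the proof.

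Otherwise copy $j$ runs throughout $[t_j,T]$, and its variation matrix is dominated by $V_T$. Apply Theorem 5 to it, padding its sequence with zeros to length $T$. This is allowed because $\lambda\in H_j^2q^{\mathbb Z}$ and $\lambda\ge H_j^2/T^2$. The fraction inside its logarithm is at most
$$\frac{4T^2(\sqrt2\,T+5)\|w\|}{\eta\epsilon}\le\frac{26T^3\|w\|}{\eta\epsilon}.$$
By (12), its term $\epsilon_jH_j$ and the losses of the other copies together contribute at most $\epsilon h_T$. The claim follows from $H_j\le qh_T$ and $q(3/\eta+1)\le8/\eta$. ∎

## Appendix C. Proof of Lemma 8

We maintain a subspace $\mathcal S$, initially $\mathbb R^d$, and write $p$ for the projection of the current sum $G$ onto $\mathcal S$. In each round we choose a unit vector $x\in\mathcal S$ based on the past, and toss an independent coin:

- With probability $N/(N+1)$ we take a *step*, $g=x/N$. Then $p$ becomes $p+x/N$.
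- With probability $1/(N+1)$ we take a *jump*, $g=-x$, and replace $\mathcal S$ by $\mathcal S\cap x^\perp$. Then $p$ becomes $p-\langle p,x\rangle x$.

Each increment has conditional mean zero. The construction has three stages. If a stage fails, or all three finish, the remaining gradients are zero. In every case we stop after $T$ rounds.

**Stage 1.** Use a fixed $x$ for $2N$ rounds, failing if a jump occurs. This succeeds with probability $(1+1/N)^{-2N}\ge e^{-2}$, and then $\|p\|^2=4$.

**Stage 2.** Continue until $n:=d-1$ jumps have occurred, failing if ever $\|p\|<1$. In each round, choose $x$ with $\langle p,x\rangle=1$. Such an $x$ exists because $\|p\|\ge1$ and $\dim\mathcal S\ge2$. A step increases $\|p\|^2$ by at least $2/N$, and a jump decreases it by exactly one.

Draw an infinite coin sequence for this stage in advance. Let $N\tau_i$ be the number of steps between jumps $i-1$ and $i$. The $\tau_i$ are independent, with mean $1$ and variance $1+1/N\le1.1$. After jump $j$,
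$$\|p\|^2\ge4+Z_j,\qquad Z_j:=\sum_{i\le j}(2\tau_i-1).$$

Summing the geometric distribution, and using $N(1-e^{-2/N})\ge2-2/N\ge1.8$, we find
$$\mathbb E\,e^{-(2\tau_i-1)}=\frac e{1+N(1-e^{-2/N})}\le\frac e{2.8}<1.$$
So $(e^{-Z_j})$ is a supermartingale, and $\Pr(\min_jZ_j\le-3)\le e^{-3}$ by Ville's inequality. By Chebyshev's inequality,
$$\Pr\Big(\Big|\sum_{i\le n}\tau_i-n\Big|>2\sqrt n\Big)\le0.275.$$
With probability at least $1-e^{-3}-0.275>e^{-1}$, neither event occurs. The stage then succeeds, lasts at most $N(n+2\sqrt n)+n\le4Nn$ rounds, and ends with $\|p\|>1$ and
$$\|p\|^2\ge4+n-4\sqrt n=(\sqrt n-2)^2.$$
In particular, $\|p\|\ge\sqrt d-3$.

**Stage 3.** Use $x=p/\|p\|$ for $mN$ rounds, failing if a jump occurs. This succeeds with probability at least $e^{-m}$, and it increases $\|p\|$ by $m$.

The stages use independent coins. So with probability at least $e^{-m-3}$, all three succeed within $2N+4Nn+mN\le T$ rounds. On this event, let $v:=p/\|p\|$. Then
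$$\langle v,G_T\rangle=\|p\|\ge\sqrt d+m-3.$$
Since $v$ lies in the final subspace $\mathcal S$, it is orthogonal to every jump. Only steps contribute to its variance, and hence $v^\top V_Tv\le T/N^2=4(d+m)/N$. ∎
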